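# No phase tests for large linear codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which error-correcting codes can be tested from copies of the phase state $n^{-1/2}\sum_i\omega^{z_i}|i\rangle$ of an unknown word $z$, when the input is promised to be such a state. We show that the answer depends on linearity. Every linear code of dimension $k$ and constant relative distance requires $\max\{k^{1/3},k/\sqrt n\}/\mathrm{polylog}(n)$ copies, whereas some asymptotically good nonlinear codes have a single-copy test. Our bounds are nearly tight at both extremes: the largest linear codes with constant-copy local tests have dimension $(\log n)^{2+o(1)}$, and the best asymptotically good linear codes need $n^{1/2\pm o(1)}$ copies. The lower bounds follow from a classical theorem. For every large linear code of good distance, the syndrome of a few random errors in the dual code reveals how many of them lie in some small set.

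## 1 Introduction

Most known locally testable codes are linear, and classically little is lost by this restriction. Linear codes achieve constant rate, distance and query complexity simultaneously [DELLM22, PK22].

A quantum computer can hold an entire word in logarithmically many qubits. Let $q$ be a prime and $\omega=e^{2\pi i/q}$. The *phase state* of $z\in\mathbb F_q^n$ is
$$|\psi_z\rangle=\frac1{\sqrt n}\sum_{i=1}^n\omega^{z_i}|i\rangle .$$
Adding the all-ones word $\mathbf 1$ changes only the global phase, so we consider codes closed under this operation.

Alrabiah, Arunachalam, Grewal and Wright [AAGW26] asked how many copies are needed to test whether an arbitrary state is the phase state of a codeword. They proved lower bounds whenever the dual code corrects many random errors, which covers Reed–Muller codes of degree at least three. For degree two they needed a different argument, whose far instances are supported on a hyperplane. These instances are not phase states, and this is unavoidable. If the input is known to be a phase state, the six-copy stabilizer test [GNW21] checks that its phase is quadratic.

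Testing therefore combines two tasks: checking that the state encodes some word, and checking that the word is a codeword. We isolate the second.

> *If the input is promised to be the phase state of some word, how large can a code be while remaining testable from few copies?*

**Related work.** For binary words, this is essentially testing from quantum examples. That model has been studied for particular properties, including linearity [BV97], monotonicity, symmetry and triangle-freeness [CNS24, Nai26]. The decoding-based bounds of [AAGW26] remain valid under the promise, but they require a decoder for the dual code. We know of no earlier lower bound in this model that applies to every linear code of given dimension and distance.

A promise about amplitudes can be very powerful. With nonnegative amplitudes and a suitable gap, quantum proofs capture $\mathsf{NEXP}$ [JW23, BFM24]. Our nonlinear construction adapts the idea behind those results, that a state of rigid form can be checked against many constraints at once.

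### 1.1 Our results

Write $\mathrm{dist}$ for relative Hamming distance.

**Definition 1.1.** Consider a two-outcome measurement on $|\psi_z\rangle^{\otimes T}$, where $T\ge1$.

- It is an *$\varepsilon$-phase tester* for $C$ if it accepts with probability at least $2/3$ when $z\in C$, and at most $1/3$ when $\mathrm{dist}(z,C)\ge\varepsilon$.
- It is a *local test with soundness $s$* if it always accepts when $z\in C$, and rejects every $z$ with probability at least $s\cdot\mathrm{dist}(z,C)$.

Our main result applies to all linear codes.

**Theorem 1.2 (No phase tests for large linear codes).** *Let $C\subseteq\mathbb F_q^n$ be a linear code containing $\mathbf 1$, with dimension $k$ and relative distance $\delta$. For $\varepsilon\le\delta/8$, every $\varepsilon$-phase tester for $C$ uses*
$$\Omega\left(\max\left\{\Big(\frac{\delta}{\log n}\Big)^{3}k^{1/3},\ \Big(\frac{\delta}{\log n}\Big)^{6}\frac{k}{\sqrt n}\right\}\right)$$
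*copies, where the implied constant is absolute. For $q=2$, the same bound holds for testers given quantum examples $n^{-1/2}\sum_i|i,z_i\rangle$, whether or not $\mathbf 1\in C$.*

Thus, at constant distance, polylogarithmically many copies can test only polylogarithmic dimension. The bound also holds without the promise, since distance $\varepsilon$ from $C$ implies infidelity at least $8\varepsilon/q^2$ with every codeword state. In particular, the conjecture of [AAGW26] that there is no dense family of testable states holds for the codeword states of linear codes over any fixed field.

For local tests we obtain the correct power of the logarithm.

**Theorem 1.3 (Degree two is nearly extremal).** *Fix $\delta,s>0$. If a linear code containing $\mathbf 1$ has relative distance at least $\delta$ and a $T$-copy local test with soundness $s$, then*
$$k=O\big(T^3(\log n)^2(\log\log n)^9\big).$$
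*The binary Reed–Muller code of degree two has dimension $\Theta(\log^2n)$ and a six-copy local test with soundness $1/4$.*

At constant rate, Theorem 1.2 is tight up to logarithms, and it fails completely without linearity.

**Theorem 1.4 (Good codes).** *There are families of binary codes with constant rate and relative distance that are*

1. *linear, with an $\varepsilon$-phase tester using $O(\sqrt n)$ copies for each fixed $\varepsilon>0$;*
2. *nonlinear, with a single-copy local test of constant soundness.*

### 1.2 Technical overview

As in [AAGW26], we consider the syndrome $S_T$ of $T$ random errors in the dual code. We cannot hope to decode these errors in general. For example, suppose that coordinates are pairs $(i,j)$ and codewords have the form $c_i+c'_j$. Then errors at $(i,j),(i',j')$ have the same syndrome as errors at $(i,j'),(i',j)$. However, this exchange preserves the number of errors in each row.

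We prove that such a conserved count always exists (Theorem 3.1). There is a small set $B$ for which the syndrome predicts the number of errors in $B$, with failure probability much smaller than the density of $B$. Adding the indicator of $B$ to a codeword is then almost invisible to a tester. A combination of many such indicators is far from the code.

To find $B$, we study the information $a_t$ that $S_t$ carries about one of its errors. We sample a guess for that error from the posterior, reveal the errors one at a time, and track the likelihood of the guess. The likelihood moves by small fluctuations and by jumps.

Small fluctuations account for at most about $t(a_{t-1}-a_t)$ of the information. If jumps account for the rest, a level set of the jump size serves as $B$. So when there is no such $B$, we get roughly
$$a_t\le (t+T^3\log n)(a_{t-1}-a_t).$$
Since $a_1\le\ln n$, this gives $a_t\lesssim T^3\log^2n/t$. On the other hand, distance forces $a_1+\dots+a_k=\Omega(k)$, which bounds $k$.

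Revealing samples to reduce correlations is the pinning method [Mon08, RT12], and the use of level sets follows Cheeger's inequality. Constructing homomorphisms from random walks is a theme in group theory [EK10].

### 1.3 Future directions

We do not determine the optimal copy complexity between the two extremes. We expect that $k^{1/3}$ in Theorem 1.2 can be replaced by $k^{1/2}$. The extra factor of $T$ comes from rounding to a level set in Lemma 5.4. It is also open whether the statement about quantum examples extends to $q>2$.

## 2 Preliminaries

We write $\lesssim$ for an inequality up to an absolute constant. It is convenient to index coordinates by a finite set $\Omega$ carrying a distribution $\mu$, and we write $\mu[f]=\sum_x\mu(x)f(x)$. The *$\mu$-weight* of a word is the measure of its support. The *$\mu$-weighted phase state* of $z$ is $\sum_x\sqrt{\mu(x)}\,\omega^{z_x}|x\rangle$.

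For a linear code $C$, let $g(x)\in\mathbb F_q^k$ be column $x$ of a generator matrix. Let $X_1,X_2,\dots$ be independent samples from $\mu$. Their *syndrome* is $S_t=g(X_1)+\dots+g(X_t)$.

**Definition 2.1 (Counting error).** For $B\subseteq\Omega$,
$$\mathrm{err}_{\mu,T}(B)=\min_f\Pr\big[\,|\{i\le T:X_i\in B\}|\ne f(S_T)\,\big].$$

Entropies are in nats. Let $d(r,s)=r\ln(r/s)-r+s$, so that $\mathrm{KL}(P\|P')=\sum_y d(P(y),P'(y))$. The function $d$ is jointly convex and homogeneous of degree one. It satisfies $d(r,s)\ge(\sqrt r-\sqrt s)^2$, and $d(r,1)\lesssim L(\sqrt r-1)^2$ when $L\ge1$ and $r\le e^L$. Writing $r=(1+w)^2$ and using $2|w|\le s+w^2/s$ gives
$$|r-1|\le s+\tfrac2s(\sqrt r-1)^2\qquad(r\ge0,\ 0<s\le1).\tag{1}$$

## 3 Testing lower bounds

In this section we derive our lower bounds from the following classical statement, which is proved in Section 5.

**Theorem 3.1 (Syndromes count errors).** *There are absolute constants $c_1,K_1>0$ with the following property. Suppose that $\mu(x)\ge1/N$ for all $x$, and let $L\ge\max\{10,\ln N\}$. Let $C\ni\mathbf 1$ be a linear code of dimension $k$ whose nonzero words have $\mu$-weight at least $\delta\ge e^{-L}$. Put $\theta=1/(10\ln(L/\delta))$. Let $\eta\in(0,1]$, and let $W\subseteq\Omega$ satisfy $\mu(W)\le c_1\delta\theta/L^2$. If*
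$$k\ge K_1\min\{T^3,T\sqrt N\}\frac{L^2}{\delta\eta^2\theta^9},$$
*then some $B\subseteq\Omega$ has $\mu(B)\le\eta$ and $\mathrm{err}_{\mu,T}(B)<\eta\,\mu(B\setminus W)$.*

### 3.1 Prediction implies indistinguishability

**Lemma 3.2.** *Let $v\in\mathbb F_q^\Omega$, and suppose that $\sum_{i\le T}v_{X_i}=f(S_T)$ except with probability $p$. Then the following hold for $\mu$-weighted phase states.*

1. *The states $\mathbb E_{c\in C}|\psi_c\rangle\langle\psi_c|^{\otimes T}$ and $\mathbb E_{c\in C}|\psi_{c+v}\rangle\langle\psi_{c+v}|^{\otimes T}$ are within trace distance $2\sqrt p$.*
2. *A $T$-copy test that always accepts codewords rejects $v$ with probability at most $4p$.*

*Proof.* Obtain $|\Phi\rangle$ from $|\psi_0\rangle^{\otimes T}$ by multiplying the amplitude of each tuple with syndrome $S$ by $\omega^{f(S)}$. Then $\||\psi_v\rangle^{\otimes T}-|\Phi\rangle\|^2\le4p$.

Averaging over shifts by $c\in C$ is a channel that deletes the matrix entries between tuples with different syndromes, by orthogonality of characters (as in [AAGW26]). It has the same output on $|\Phi\rangle$ and $|\psi_0\rangle^{\otimes T}$, which proves the first claim.

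Expanding $\omega^f$ in characters shows that $|\Phi\rangle$ lies in the span of the states $|\psi_c\rangle^{\otimes T}$. The rejection operator vanishes on this span, which proves the second claim. ∎

### 3.2 Local tests

*Proof of the bound in Theorem 1.3.* Let $\mu$ be uniform and $\eta=\min\{s/4,\delta/2\}$. If $\mu(B)\le\eta$, then $\mathrm{dist}(1_B,C)=\mu(B)$. Lemma 3.2 then gives $4\,\mathrm{err}_{\mu,T}(B)\ge s\mu(B)$. So the conclusion of Theorem 3.1 fails for $W=\emptyset$, $N=n$ and $L=\max\{10,\ln n\}$, and $k$ lies below its threshold. ∎

### 3.3 General testers

A general tester may ignore small corruptions, so we need to combine many sets $B$.

**Lemma 3.3.** *Let $n\ge2$, and let $\mu_0$ be a distribution with all masses at least $1/(2n)$. Let $C\ni\mathbf1$ be a linear code of dimension $k$ whose nonzero words have $\mu_0$-weight at least $\delta\ge1/(2n)$. Suppose that $T$ is at most a sufficiently small constant times the maximum in Theorem 1.2. Then some word $v$ of $\mu_0$-weight in $[\delta/8,\delta/2]$ satisfies the hypothesis of Lemma 3.2 for $\mu_0$, with $p\le1/500$.*

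*Proof.* We apply Theorem 3.1 with distance parameter $\delta/2$, the corresponding $\theta$, and
$$L=K\ln n,\quad w=\frac{c_1\delta\theta}{2L^2},\quad N=\frac{2n}w,\quad \eta=\frac\delta{1000},\quad T'=\lceil 2T/w\rceil .$$
Here $K$ is a large constant, so that $L\ge\max\{10,\ln N\}$ and $\delta/2\ge e^{-L}$. For $T'$ samples, the threshold in Theorem 3.1 is
$$\lesssim\min\Big\{\frac{T^3L^8}{\delta^6\theta^{12}},\frac{T\sqrt n\,L^5}{\delta^{4.5}\theta^{10.5}}\Big\}\lesssim\min\{T^3(L/\delta)^9,\ T\sqrt n\,(L/\delta)^6\}.$$
By our assumption on $T$, the dimension $k$ exceeds it.

Start with $W=\emptyset$. While $\mu_0(W)<\delta/4$, set
$$\mu=w\mu_0+(1-w)\mu_0(\cdot\mid \Omega\setminus W).$$
Then $\mu(W)\le w$ and all masses are at least $1/N$. Outside $W$ we have $\mu_0\le\mu\le2\mu_0$, so nonzero codewords have $\mu$-weight at least $\delta/2$. Take the set $B$ given by Theorem 3.1.

With probability at least $1/2$, at least $T$ of the $T'$ samples come from the first component of $\mu$. Condition on the component of every sample, and on all values except those of the first $T$ such samples. A predictor for $T'$ samples from $\mu$ then becomes a predictor for $T$ samples from $\mu_0$. Hence
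$$\mathrm{err}_{\mu_0,T}(B)\le2\,\mathrm{err}_{\mu,T'}(B)<4\eta\,\mu_0(B\setminus W).$$
Now add $B$ to $W$ and repeat.

Each round increases $\mu_0(W)$ by a positive amount that is at most $\eta$. We end with sets $B_1,B_2,\dots$ whose union has measure in $[\delta/4,\delta/2]$ and whose counting errors sum to at most $2\eta\delta\le1/500$.

Every combination $v=\sum_r\lambda_r1_{B_r}$ is therefore predictable with error at most $1/500$. For uniformly random $\lambda_r\in\mathbb F_q$, its expected weight is at least $\delta/8$, and its weight is always at most $\delta/2$. ∎

*Proof of Theorem 1.2.* Apply Lemma 3.3 with $\mu_0$ uniform. Every word of $v+C$ is $\delta/8$-far from $C$. By Lemma 3.2, the average acceptance probabilities on $C$ and on $v+C$ differ by at most $2/\sqrt{500}<1/3$. So no $T$-copy tester exists.

For quantum examples, add a coordinate $0$ of mass $1/2$, and give each other coordinate mass $1/(2n)$. A Hadamard gate on the last qubit turns the example for $z$ into $(|\psi_0\rangle|0\rangle+|\psi_z\rangle|1\rangle)/\sqrt2$. Up to a fixed isometry, this is the weighted phase state of $(0,z)$.

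Apply Lemma 3.3, with distance $\delta/2$, to the code spanned by $\mathbf1$ and $\{0\}\times C$. The resulting word has weight at most $\delta/4$, so it vanishes at coordinate $0$. Its relative Hamming weight on $[n]$ lies in $[\delta/8,\delta/2]$, and we conclude as before. ∎

## 4 Codes that can be tested

### 4.1 Degree two

The test of [GNW21, Theorem 3.3] uses six copies and always accepts stabilizer states. It rejects a pure state with probability at least $(1-F)/4$, where $F$ is the largest squared overlap of that state with a stabilizer state.

Let $z$ have distance $\Delta\le1/2$ from the binary quadratic polynomials. The squared overlap of $|\psi_z\rangle$ with a quadratic phase state is at most $(1-2\Delta)^2$. Every other stabilizer state either is supported on at most half of the coordinates or, up to a global phase, has half of its amplitudes real and half imaginary. In both cases the squared overlap is at most $1/2$. Hence $F\le1-\Delta$, which completes the proof of Theorem 1.3.

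### 4.2 Good codes

By [PK22, Theorem 1], there is an infinite family of codes $C_0=\ker H\subseteq\mathbb F_2^m$ with constant rate and relative distance, where $H$ has rows and columns of bounded weight and $|Hy|=\Omega(m\cdot\mathrm{dist}(y,C_0))$ for all $y$.

For each row $r$, we will choose a bounded number of auxiliary bits $u_r(y)$ that depend only on the bits of $y$ in that row. Let $C$ consist of the words $(y,(u_r(y))_r,0^m)$ with $y\in C_0$, together with their complements. It has length $n=\Theta(m)$ and constant rate and relative distance.

For an arbitrary word $z=(y,u,o)$, call row $r$ *violated* if $(Hy)_r=1$ or $u_r\ne u_r(y)$. Correcting $y$, and then the affected auxiliary bits, gives
$$n\cdot\mathrm{dist}(z,C)=O(|o|+\#\text{violated rows}).\tag{2}$$

*Proof of Theorem 1.4(1).* We use a birthday argument, as in [ABDFS09]. Let $u_r(y)$ list the partial sums modulo two along row $r$. Then $C$ is linear. The tester projects onto the span of the states $|\psi_c\rangle^{\otimes T}$ with $c\in C$.

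Let $z$ be $\varepsilon$-far from $C$, and complement it if necessary so that $|o|\le m/2$. The row conditions and the condition $o=0$ are expressed by parity checks of weight at most three, with each coordinate in a bounded number of checks. By (2), $z$ violates $M=\Omega(\varepsilon n)$ disjoint checks, where we may take $M\le m/6$.

Pad each of these checks to weight four, using distinct coordinates at which $o$ is zero. We obtain disjoint quadruples on which all codewords have even parity and $z$ has odd parity. Split each quadruple into two pairs.

A tuple in $[n]^T$ *hits* a quadruple if exactly two of its entries lie there and they form one of the two pairs. Exchanging the pairs in the first quadruple that is hit defines an involution. It preserves the amplitudes of every $|\psi_c\rangle^{\otimes T}$ and negates those of $|\psi_z\rangle^{\otimes T}$. Thus the acceptance probability is at most the probability that a uniform tuple hits no quadruple.

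For $T=\Theta(\sqrt n)$, each quadruple is hit with probability $(2-o(1))T^2/n^2$. Any two are both hit with probability at most $(2T^2/n^2)^2$. By Chebyshev's inequality, the acceptance probability is $O(n/(\varepsilon T^2))+o(1)$, so $T=O(\sqrt{n/\varepsilon})$ suffices. ∎

*Proof of Theorem 1.4(2).* Now let $u_r(y)$ be the binary expansion of $\lfloor\frac12\sum_{i\in r}y_i\rfloor$, that is, the carries of the parity check. Row $r$ is violated exactly when the integer linear form
$$F_r(z)=\sum_{i\in r}y_i-\sum_{b\ge0}2^{b+1}u_{r,b}$$
is nonzero. Let $V\subseteq\mathbb C^n$ be the space of vectors $v$ that equal some constant $v_0$ on the last block and satisfy $F_r(v_0\mathbf1-v)=0$ for all $r$. It contains every codeword state. The test projects one copy onto $V$.

If the test rejects $z$ with probability $p$, then some real $v\in V$ has $\|(-1)^z-v\|^2=pn$. Complementing $z$ if necessary, assume $v_0\ge0$. The last block shows that $|o|\le pn$ and $m(1-v_0)^2\le pn$. Therefore the vector
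$$v'=2z-(v_0\mathbf1-v)=(1-v_0)\mathbf1+\big(v-(-1)^z\big)$$
has $\|v'\|^2=O(pn)$. Since $F_r(v')=2F_r(z)$, the number of violated rows is at most $\sum_rF_r(v')^2=O(pn)$. By (2), $\mathrm{dist}(z,C)=O(p)$. ∎

## 5 Counting random errors in linear codes

In this section we prove Theorem 3.1. Identifying random variables with their laws, define
$$\alpha_t(x)=\mathrm{KL}\big(S_{t-1}+g(x)\,\|\,S_t\big).$$
This quantity lies in $[0,L]$, and it is nonincreasing in $t$ by data processing. Put
$$a_t=\mu[\alpha_t],\qquad a_t^W=\mu[1_W\alpha_t],\qquad \kappa_t=a_{t-1}-a_t,\qquad\kappa^W_t=a^W_{t-1}-a^W_t .$$
Note that $a_t=I(X_1;S_t)=H(S_t)-H(S_{t-1})$.

Since $k\le N$, we may assume $T\le\sqrt N$. Let $Q=\min\{T,\sqrt N/T\}\ge1$. Suppose that the conclusion of the theorem fails, so that
$$\mathrm{err}_{\mu,T}(B)\ge\eta\,\mu(B\setminus W)\quad\text{whenever }\mu(B)\le\eta.\tag{$*$}$$

**Proposition 5.1.** *Assume $(*)$. There is an absolute constant $K$ such that, with $t_0=KLT^2Q/(\eta^2\theta^8)$ and $\Gamma=KL/\theta$, every $t\ge2$ satisfies*
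$$(1-\theta)a_t\le(e^{2\theta}t+t_0)\kappa_t+\Gamma t\big(\kappa_t^W+\mu(W)\kappa_t\big)+e^{-2L}.$$

We prove this in Sections 5.1–5.3. Fix $t$, and abbreviate $a=a_t$, $\kappa=\kappa_t$ and $\kappa'=\kappa_t^W+\mu(W)\kappa_t$. Set
$$\sigma=\frac{c\eta\theta^3}{Q},\qquad \bar h=\frac{c^2\eta^2\theta^8}{T^2Q},$$
where $c>0$ is a small absolute constant. The implied constants in Lemmas 5.2–5.4 do not depend on $c$.

### 5.1 Revealing the errors

Draw $Y$ from the conditional law of $X_1$ given $S_t$, independently of $X_1,\dots,X_t$ given $S_t$. Then $Y\sim\mu$ and $I(Y;X_1,\dots,X_t)=a$. Given $Y$, the variables $X_1,\dots,X_t$ are exchangeable.

Let $\mathcal F_j$ be generated by $Y,X_1,\dots,X_j$. Define
$$\nu_j(y)=\Pr[Y=y\mid X_1,\dots,X_j],\qquad M_j=\frac{\nu_j(Y)}{\mu(Y)}.$$
The function $\nu_j$ depends only on $S_j$. For $0\le j<t$, define
$$R_j(x)=\frac{\Pr[X_t=x\mid\mathcal F_j]}{\mu(x)}.$$
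For each $x$ this is a martingale in $j$ with values in $[0,e^L]$, and it depends only on $(Y,S_j)$. By exchangeability, $R_j$ is also the density of $X_{j+1}$ given $\mathcal F_j$. Bayes' rule gives $M_{j+1}=M_jR_j(X_{j+1})$. Finally, put
$$D_j=\mu[d(R_j,1)],\qquad h_j=\mu[(\sqrt{R_j}-1)^2],\qquad G_j=e^{\mu[\ln R_j]}.$$
The chain rule gives $\sum_{j<t}\mathbb ED_j=a$. By convexity, $(h_j)$ is a submartingale.

**Lemma 5.2.** *For $j<t$,*
$$\mathbb E[1-G_j]\le\kappa,\qquad\mathbb Eh_j\le2\kappa,\qquad\mathbb E\,\mu[1_W(\sqrt{R_j}-1)^2]\le2\kappa'.$$

*Proof.* Let $P_s$ be the law of $S_s$. The posterior of $X_1$ given $S_s=S$ is $\pi_s(y\mid S)=\mu(y)P_{s-1}(S-g(y))/P_s(S)$. Substituting this formula gives, for each $x$,
$$\mathbb E\,\mathrm{KL}\big(\pi_{t-1}(\cdot\mid S_{t-1})\,\big\|\,\pi_t(\cdot\mid S_{t-1}+g(x))\big)=\alpha_{t-1}(x)-\alpha_t(x).$$

Average both arguments over $X_{j+1},\dots,X_{t-1}$. The first becomes a distribution $\tilde\nu$ that does not depend on $x$. The second becomes $y\mapsto\nu_j(y)R_j(x)$, with $R_j$ evaluated at $Y=y$. Let $\rho=\tilde\nu(Y)/\nu_j(Y)$. Joint convexity and homogeneity of $d$ give
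$$\mathbb E\,d(\rho,R_j(x))\le\alpha_{t-1}(x)-\alpha_t(x).\tag{3}$$

The minimum of $\mu[d(r,R_j)]$ over $r\ge0$ is $1-G_j$, so the first claim follows by averaging (3) over $x$. The second follows from
$$h_j=2(1-\mu[\sqrt{R_j}])\le2(1-\sqrt{G_j})\le2(1-G_j).$$
For the third, combine (3) with $(\sqrt{R_j}-1)^2\le2d(\rho,R_j)+2d(\rho,1)$ and $d(\rho,1)\le\mu[d(\rho,R_j)]$. ∎

### 5.2 Fluctuations and jumps

Let $\zeta$ be the first $j<t$ with $h_j>\bar h$, or $t$ if there is none. Call $j$ *calm* if $j<\zeta$ and $j\le t-T$. This event belongs to $\mathcal F_j$. Define
$$J(\ell)=\mathbb E\sum_{j\text{ calm}}\mu[(R_j-e^\ell)_+].$$

**Lemma 5.3.** $\displaystyle a\le e^{2\theta}t\kappa+\int_\theta^LJ(\ell)\,d\ell+O(L\kappa/\bar h)+e^{-2L}$.

*Proof.* We split the sum $a=\sum_j\mathbb ED_j$ into three parts.

The steps $j\ge\zeta$ contribute $\mathbb E[\ln M_t-\ln M_\zeta]$, and the integrand vanishes unless $\zeta<t$. Doob's inequality gives $\Pr[\zeta<t]\le2\kappa/\bar h$. We have $\ln M_t\le L$ and $-\ln M_\zeta\le2L+e^{-2L}/M_\zeta$. Since $1/M_j$ is a supermartingale starting at $1$, these steps contribute at most $6L\kappa/\bar h+e^{-2L}$.

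The steps $j>t-T$ contribute $O(TL\kappa)\le O(L\kappa/\bar h)$, because $D_j\lesssim Lh_j$.

For the calm steps, write
$$d(r,1)=\phi(r)+\int_\theta^\infty(r-e^\ell)_+\,d\ell .$$
Since $R_j\le e^L$, the integral contributes $\int_\theta^LJ(\ell)\,d\ell$.

We have $\phi(1)=\phi'(1)=0$ and $\phi''(r)=1\{r<e^\theta\}/r\le e^\theta/r^2$. Hence $\phi(r)\le e^\theta(r-1-\ln r)$, and so $\mu[\phi(R_j)]\le e^\theta\ln(1/G_j)$. Also $\phi(r)\lesssim(\sqrt r-1)^2$, so $\mu[\phi(R_j)]\le\theta$ at calm steps. Using $1-e^{-s}\ge s/(1+s)$, we get
$$\mu[\phi(R_j)]\le e^\theta\min\{\theta,\ln(1/G_j)\}\le e^{2\theta}(1-G_j).$$
Lemma 5.2 finishes the proof. ∎

### 5.3 Jumps can be counted

**Lemma 5.4.** *Assume $(*)$. For $\theta\le\ell\le L$,*
$$J(\ell)\lesssim \frac{c\theta^2a}{\ell}+\frac{\kappa}{\bar h}+\frac{t\kappa'}{\theta}.$$

*Proof.* Put $b=a/(\theta\ell)$. For an $\mathcal F_j$-measurable quantity $U$, write $\langle U\rangle=\mathbb E\sum_{j\text{ calm}}U$.

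Fix a calm $j$ and condition on $\mathcal F_j$. Let
$$R=R_j,\qquad A=\{x:R(x)>e^{\ell/3}\},\qquad p=\mu[1_AR].$$
Calmness gives
$$\mu(A)\le36\bar h/\theta^2\le\min\{\eta,1/(T^2Q)\}.\tag{4}$$
If $Q<T$, then $|A|\le N/(T^2Q)=Q$. In every case, therefore, $\min\{T/\eta,|A|\}\le Q/\eta$.

Let $\Lambda_i(x_1,\dots,x_i)$ be the conditional density of $(X_{j+1},\dots,X_{j+i})$ with respect to $\mu^{\otimes i}$. It equals $M_{j+i}/M_j$, so it is a function of $g(x_1)+\dots+g(x_i)$. Write $\mathbb E_0$ for expectation over independent $x_1,\dots,x_T\sim\mu$. Under $\mathbb E_0$, the sequence $(\Lambda_i)$ is a martingale with $\Lambda_{i+1}=\Lambda_iR_{j+i}(x_{i+1})$. Multiplying by $\Lambda_i$ converts $\mathbb E_0$ into expectation given $\mathcal F_j$. Let $\iota$ be the first $i\le T$ with $\Lambda_i>e^{\ell/3}$, or $\infty$ if there is none.

*Step 1: two estimates.* For $r>e^{\ell/3}$ we have $r\lesssim d(r,1)/(\theta\ell)$. Also
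$$\mathbb E_0\,d(\Lambda_{\min\{\iota,T\}},1)\le\mathbb E_0\,d(\Lambda_T,1)=\sum_{i<T}\mathbb E[D_{j+i}\mid\mathcal F_j].$$
Summing over $j$ gives
$$\langle p\rangle\lesssim b,\qquad\langle\Pr[\iota\le T\mid\mathcal F_j]\rangle\lesssim Tb.\tag{5}$$

Next let $h^*_i=h_i1\{h_i>\bar h\}$. For $0\le i<T$,
$$\langle\mathbb E[h^*_{j+i}\mid\mathcal F_j]\rangle\le2i\kappa.\tag{6}$$
Indeed, on the event that $j$ is calm and $h_{j+i}>\bar h$, the submartingale property lets us replace $h_{j+i}$ by $h_{t-1}$. That event forces $j<\zeta\le j+i$, which holds for at most $i$ values of $j$.

*Step 2: level sets.* For $\tau\ge e^\ell$, define
$$B_\tau=\{x:R(x)>\tau\}\subseteq A,\qquad Z_\tau=\{x\in A:|\tau/R(x)-1|<2\sigma\}.$$
We predict the number of samples in $B_\tau$ to be $1\{\Lambda_T>\tau\}$, which is a function of their syndrome. Let $\mathcal E_\tau$ be the event that this prediction is wrong and no sample lies in $Z_\tau$. Applying $(*)$, and comparing with the trivial bound $\mu(B_\tau)$, gives
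$$\mu(B_\tau\setminus W)\le\tfrac1\eta\mathbb E_0[1_{\mathcal E_\tau}]+\min\Big\{\tfrac T\eta\mu(Z_\tau),\ \mu(B_\tau)1\{Z_\tau\ne\emptyset\}\Big\}.$$

Integrate over $\tau\ge e^\ell$. The first entry of the minimum integrates to at most $4\sigma pT/\eta$. Since $\mu(B_\tau)\le p/\tau$, the second integrates to at most $5\sigma p|A|$. Hence
$$\mu[1_{\Omega\setminus W}(R-e^\ell)_+]\le\frac1\eta\,\mathbb E_0\int_{e^\ell}^\infty1_{\mathcal E_\tau}\,d\tau+5c\theta^3p.\tag{7}$$

*Step 3: how the prediction can fail.* We claim that the integral in (7) is at most $E_1+E_2+E_3+E_4$, where
$$\begin{aligned}
E_1&=\sum_{i\ne i'}1\{x_i,x_{i'}\in A\}\,R(x_{i'}),\\
E_2&=\frac4\sigma\sum_i1\{x_i\in A\}\big(\sqrt{\Lambda_T}-\sqrt{R(x_i)}\big)^2,\\
E_3&=\frac2\sigma1\{\iota\le T\}\big(\sqrt{\Lambda_T}-\sqrt{\Lambda_\iota}\big)^2,\\
E_4&=2\sum_{i<T}\Lambda_i\,1\{x_{i+1}\notin A\}\big(R_{j+i}(x_{i+1})-e^{\ell/3}\big)_+ .
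\end{aligned}$$

Suppose first that some $x_i$ lies in $A$. The thresholds at which another sample lies in $B_\tau$ have total length at most $E_1$. At any other threshold, $\mathcal E_\tau$ forces $\tau$ to lie between $R(x_i)$ and $\Lambda_T$. Since $x_i\notin Z_\tau$, it also forces $|\Lambda_T/R(x_i)-1|\ge2\sigma$. Then (1) with $s=\sigma$ gives $|\Lambda_T-R(x_i)|\le E_2$.

Suppose instead that no sample lies in $A$. The integral is then $(\Lambda_T-e^\ell)_+$, which vanishes unless $\iota\le T$. In that case (1) gives $\Lambda_T\le(1+\sigma)\Lambda_\iota+E_3$. Both $1+\sigma$ and $\Lambda_{\iota-1}$ are at most $e^{\ell/3}$, so $(1+\sigma)\Lambda_\iota-e^\ell\le E_4$. This proves the claim.

*Step 4: bounding the four terms.* By (4) and (5),
$$\langle\mathbb E_0E_1\rangle\le\langle T^2\mu(A)p\rangle\lesssim T^2\bar hb/\theta^2.$$

For $E_2$, symmetry lets us consider $T$ copies of the term $i=1$. Condition on $x_1\in A$, and apply Lemma A.1 to the martingale $\Lambda_i/\Lambda_1$, with the stopping time at which a second sample enters $A$. Let $U_i$ be the event that $X_{j+1}$ is the only one of $X_{j+1},\dots,X_{j+i}$ in $A$. We obtain
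$$\mathbb E_0E_2\lesssim\frac T\sigma\Big(T\mu(A)p+\sum_{i=1}^{T-1}\mathbb E[1_{U_i}h_{j+i}\mid\mathcal F_j]\Big).$$
The variable $h_{j+i}$ is symmetric in these $i$ samples, and permuting them turns $U_i$ into $i$ disjoint events. So the $i$th summand is at most $\bar hp+\frac1i\mathbb E[h^*_{j+i}\mid\mathcal F_j]$. By (4)–(6),
$$\langle\mathbb E_0E_2\rangle\lesssim\frac{T^2}\sigma\Big(\frac{\bar hb}{\theta^2}+\kappa\Big).$$

For $E_3$, apply Lemma A.1 from time $\iota$, with no early stopping. By (5) and (6),
$$\langle\mathbb E_0E_3\rangle\lesssim\frac1\sigma\sum_{i<T}\big\langle\mathbb E[1\{\iota\le i\}h_{j+i}\mid\mathcal F_j]\big\rangle\lesssim\frac{T^2}\sigma(\bar hb+\kappa).$$

For $E_4$, put $m_i=\mu[(R_i-e^{\ell/3})_+]$. For each $x$, the sequence $(R_i(x)-e^{\ell/3})_+$ is a submartingale, and it vanishes at $i=j$ when $x\notin A$. Thus
$$\mathbb E_0E_4\le2\sum_{i<T}\mathbb E[m_{j+i}-m_j\mid\mathcal F_j].$$
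The right side is nonnegative even when $j$ is not calm, so we may sum over all $j\le t-T$ and telescope. By (1) with $s=\theta/3$ and Lemma 5.2,
$$\langle\mathbb E_0E_4\rangle\le T^2\,\mathbb Em_{t-1}\lesssim T^2\kappa/\theta.$$

Finally, (1) with $s=\theta$ and Lemma 5.2 show that the coordinates in $W$ contribute $O(t\kappa'/\theta)$ to $J(\ell)$. Combining these bounds with (7),
$$J(\ell)\lesssim\frac{T^2}{\eta\sigma}\Big(\frac{\bar hb}{\theta^2}+\kappa\Big)+c\theta^3b+\frac{t\kappa'}\theta .$$
Since $T^2\bar h/(\eta\sigma)=c\theta^5$, the lemma follows. ∎

*Proof of Proposition 5.1.* Insert Lemma 5.4 into Lemma 5.3. Since $\ln(L/\theta)\le2/\theta$, the first term of Lemma 5.4 integrates to $O(c\theta a)$, which is at most $\theta a$ for small $c$. The other two terms integrate to $O(L\kappa/\bar h+Lt\kappa'/\theta)$. ∎

### 5.4 From entropy to dimension

**Lemma 5.5.** $H(S_{k-1})\ge\delta(k-1)\ln2$.

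*Proof.* Generate each $X_i$ by drawing $X_i',X_i''\sim\mu$ independently and choosing one with a fair coin. Given the pairs, $S_{k-1}$ is a fixed vector plus a random subset sum of the differences $g(X_i')-g(X_i'')$. Its entropy is therefore at least $\ln 2$ times the rank of these differences.

Any $k-2$ vectors are annihilated by a two-dimensional space of messages, and hence by the message of some nonconstant codeword $z$. Since $\mathbf1\in C$, the word $z$ takes each value with probability at most $1-\delta$. So $z_{X_i'}\ne z_{X_i''}$ with probability at least $\delta$. Each of the $k-1$ differences thus raises the rank with probability at least $\delta$. ∎

*Proof of Theorem 3.1.* Assume $(*)$, and put
$$\beta=\Gamma L\mu(W)+2e^{-2L},\qquad b_t=a_t+\Gamma a_t^W-\beta,\qquad\gamma=e^{-5\theta}.$$
For small enough $c_1$, we have $\Gamma\mu(W)\le\theta$ and $\beta\le\delta/4$. Since $0\le a_t^W\le L\mu(W)$, we also have $a_t-\beta\le b_t\le a_t-2e^{-2L}$. Proposition 5.1 therefore gives
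$$\gamma\,b_t\le(t+t_0)(b_{t-1}-b_t).$$
Using $b_1\le L$ and $1+\gamma s\ge(1+s)^\gamma$, we obtain
$$a_t\le\beta+L\prod_{i=2}^t\Big(\frac{i+t_0}{i+t_0+1}\Big)^\gamma\le\frac\delta4+L\Big(\frac{3t_0}t\Big)^\gamma .$$

Sum this over $t\le k-1$ and compare with Lemma 5.5. Since $1-\gamma\gtrsim\theta$, we find $\delta\lesssim(L/\theta)(t_0/k)^\gamma$. Moreover $1/\gamma\le1+10\theta$, and our choice of $\theta$ gives $(L/(\theta\delta))^{10\theta}=O(1)$. Therefore
$$k\lesssim\frac{t_0L}{\theta\delta}\lesssim\min\{T^3,T\sqrt N\}\frac{L^2}{\delta\eta^2\theta^9}.$$
For large $K_1$, this contradicts the hypothesis on $k$. ∎

## Appendix A. A chain rule for Hellinger distance

The following is a stopped version of a known subadditivity property of Hellinger distance (compare [Jay09]). We include a short proof.

**Lemma A.1.** *Let $\Lambda_0=1,\Lambda_1,\dots,\Lambda_m$ be a nonnegative martingale, and let $\xi\le m$ be a stopping time. Put $V=\mathbb E\sum_{i<\xi}(\sqrt{\Lambda_{i+1}}-\sqrt{\Lambda_i})^2$. Then*
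$$\mathbb E(\sqrt{\Lambda_m}-1)^2\le10V+4\Pr[\xi<m].$$

*Proof.* Let $\xi'$ be the minimum of $\xi$ and the first $i$ with $\Lambda_i<1/4$. Write $\mathbb E_i$ for expectation given the history up to time $i$. For $i<\xi'$,
$$\mathbb E_i(\sqrt{\Lambda_{i+1}}-\sqrt{\Lambda_i})^2=2\sqrt{\Lambda_i}\,\big(\sqrt{\Lambda_i}-\mathbb E_i\sqrt{\Lambda_{i+1}}\big)\ge\sqrt{\Lambda_i}-\mathbb E_i\sqrt{\Lambda_{i+1}}.$$
Hence $Z=\sqrt{\Lambda_{\xi'}}$ satisfies $1-\mathbb EZ\le V$. Since $\mathbb EZ^2=1$, it follows that $\mathbb E(Z-1)^2\le2V$.

If $\xi'<m$, then either $Z<1/2$ or $\xi<m$. In both cases $Z\le2(Z-1)^2+2\cdot1\{\xi<m\}$. Consequently,
$$1-\mathbb E\sqrt{\Lambda_m}\le1-\mathbb EZ+\mathbb E[Z\,1\{\xi'<m\}]\le5V+2\Pr[\xi<m].$$
The lemma follows because $\mathbb E(\sqrt{\Lambda_m}-1)^2=2(1-\mathbb E\sqrt{\Lambda_m})$. ∎
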